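# The Limiting Free Energy Curves of a Class of Combinatorial Optimization Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Buhmann, Dumazert, Gronskiy and Szpankowski study optimization problems with $m$ solutions, each costing a sum of $N$ random weights, where $\log m=o(N)$. They bound the free energy by that of the random energy model and conjecture that one correction coefficient makes the bound exact.

We determine all functions that occur as the limiting free energy. Under their hypotheses, every function below their bound occurs, subject only to elementary thermodynamic constraints. For fully independent weights there is exactly one more constraint, a bound on the slope, and the correction coefficient imposes none. As a consequence, their validation criterion can report a capacity of $(\sqrt2-1)\log m$ for two independent Gaussian instances. This is the largest possible value in their temperature scaling.

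For independent weights and a symmetry that is transitive on solutions, we do not obtain a complete list. We prove that a linear phase can never be followed by another phase, and we construct a problem whose free energy is not even a mixture of the conjectured curves.

**Keywords:** Free energy, Optimization, Gibbs distribution, Random energy model, Generalization capacity, Freezing

## 1. Introduction

### 1.1. Free energy in model validation

When a cost function depends on noisy data, a Gibbs distribution over good solutions is more stable than a single minimizer. Buhmann et al. (2015) choose its temperature by maximizing the agreement between the Gibbs distributions of two instances. This agreement is a combination of three log partition functions, so its asymptotics are governed by the free energy.

Let $b$ denote the rescaled inverse temperature, defined in Sec. 2.1. Their Theorem 5 bounds the limiting free energy by

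$$\Psi(b)=\begin{cases}1+b^2/2,& b\le\sqrt2,\\ \sqrt2\,b,& b\ge\sqrt2,\end{cases}\tag{1}$$

the free energy of the random energy model (Derrida, 1981). Their Conjecture 7 states that the limit equals $\Psi(\alpha b)$, for a coefficient $\alpha$ which they compute from the variance of the costs. The conjecture thus predicts one quadratic phase followed by one linear, or *frozen*, phase.

### 1.2. Known curves and known constraints

The bound (1) is attained by sparse minimum bisection and by Lawler's quadratic assignment problem (Buhmann et al., 2018). Generalized random energy models give mixtures of rescaled copies of $\Psi$ (Derrida and Gardner, 1986), as do their nonhierarchical versions (Bolthausen and Kistler, 2006). For dense bisection, the conjectured formula is already ruled out by the low temperature theory of the Sherrington-Kirkpatrick model (Guerra, 2003). We ask what can replace it.

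Some general constraints are known. For independent weights, the gap between the annealed and quenched free energies grows with $b$ (see Comets and Yoshida, 2006, for polymers). For Gaussian weights with a transitive symmetry, the free energy is concave in $b^2$ (Chen et al., 2026, Proposition 5.5 and Remark 5.6), which extends a theorem of Auffinger and Chen (2016). Other results estimate the free energy up to constant factors (Chu and Raginsky, 2025; Liu, 2025; and, with sharp constants, arXiv:2612.49174). These results do not say which curves occur.

## 2. Notation, Formal Setting and Contribution

### 2.1. Notation and setting

A problem consists of a finite set $\mathcal S_n$ of objects and a family $\mathcal C_n$ of $m$ subsets of size $N$, called solutions. The cost of a solution $c$ is $\sum_{i\in c}W_i$. We write $L=\log m$ and assume $L\to\infty$ and $L=o(N)$.

All weights have one fixed law with mean $\mu$ and variance $\sigma^2>0$. Put $\omega_i=(\mu-W_i)/\sigma$. As in Buhmann et al. (2015), we always assume that $\mathbb Ee^{t\omega_i}<\infty$ for some $t>0$, and that the weights within each solution are independent. The phrase *independent weights* means that all the $W_i$ are independent.

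The inverse temperature is $\beta=(b/\sigma)\sqrt{L/N}$, so that $b=\sigma\widehat\beta$ in their notation.

**Definition 1** *A sequence of problems has the curve $F$ if, for every $b\ge0$,*

$$F_n(b):=\frac1L\,\mathbb E\log\sum_{c\in\mathcal C_n}\exp\Big(b\sqrt{L/N}\sum_{i\in c}\omega_i\Big)\longrightarrow F(b).\tag{2}$$

Let $p_i$ be the fraction of solutions containing object $i$. For independent weights, the correction coefficient in their Eq. (24) is $\alpha=\lim\alpha_n$, where

$$\alpha_n^2=1-\frac1N\sum_ip_i^2 .\tag{3}$$

Here $\sum_ip_i^2$ is the mean overlap of two independent uniform solutions.

**Definition 2** *A problem is balanced if $\sum_{i\in c}p_i$ is the same for all solutions $c$. It is symmetric if the permutations of $\mathcal S_n$ that preserve $\mathcal C_n$ act transitively on $\mathcal C_n$.*

Symmetric problems, such as minimum bisection, are balanced. So are problems in which all $p_i$ are equal.

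**Definition 3** *A function $F:[0,\infty)\to[1,\infty)$ is admissible if it is convex, $F(0)=1$, and $F(b)/b$ is nonincreasing.*

Every $F_n$ is admissible. It is a mean of convex functions, $F_n\ge1$ by Jensen's inequality, and $L(F_n-bF_n')$ is the mean entropy of the Gibbs distribution, which is nonnegative. Hence every curve is admissible.

**Goal.** We want to know which admissible functions are curves.

### 2.2. Contribution

Theorem 5 answers this question under the hypotheses of Buhmann et al. (2015). Theorem 6 answers it for independent weights and each value of $\alpha$, both with and without balance. The necessary conditions in these theorems are standard. What is new is that they are sufficient. Corollary 7 draws the consequence for model validation.

Symmetric problems with independent weights behave differently. Theorem 8 shows that their freezing is irreversible, which does not follow from concavity in $b^2$. Theorem 10 shows that the thermal variance of their costs can nevertheless increase under cooling, which no mixture of random energy models allows.

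## 3. Two Building Blocks at a Glance

A *block* is a set of objects together with $n$ subsets of equal size, called options. Given several disjoint blocks, a solution picks one option from each, and the partition function is a product over blocks.

We use Derrida's formula: for independent standard normal $g_1,\dots,g_n$,

$$\mathbb E\log\sum_{u\le n}e^{b\sqrt{\log n}\,g_u}=(\Psi(b)+o(1))\log n,\tag{4}$$

locally uniformly in $b\ge0$.

### 3.1. The multiple choice problem

This problem has $n$ blocks, each with $n$ disjoint options of $n^2$ objects. Thus $N=n^3$ and $L=n\log n$. With independent Gaussian weights its curve is $\Psi$, by (4).

### 3.2. Plane blocks

Let $n$ be prime and $1\le a<n$. A *plane block* consists of $t$ copies of $\mathbb F_n^2$. Option $u\in\mathbb F_n$ contains, in each copy, the points $(y,z)$ with $y+uz\in\{1,\dots,a\}$.

An option has $t\cdot an$ objects, and two different options share $ta^2$. With independent standard normal weights, the option costs are therefore distributed as a common centered term plus independent normal terms of variance $ta(n-a)$.

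## 4. The Sets of Free Energy Curves

### 4.1. Weights independent within each solution

**Theorem 4 (Buhmann et al., 2015, Theorem 5)** *Every curve satisfies $F\le\Psi$.*

Their hypotheses imply nothing further about the curve.

**Theorem 5** *Fix a weight law as in Sec. 2.1, and require independence only within each solution. A function $F$ is a curve if and only if it is admissible and $F\le\Psi$. Every such $F$ is attained by the multiple choice problem, with a joint law of the weights that is invariant under a group acting transitively on solutions.*

**Sketch of proof.** The options of a block may be coupled freely. We move the unwanted cost levels into a rare event, which restores the marginal laws but does not affect the free energy. Appendix A gives the full proof.

### 4.2. Independent weights

**Theorem 6** *Fix a weight law as in Sec. 2.1 and $\alpha\in[0,1]$. Consider problems with independent weights and $\alpha_n\to\alpha$.*

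*(i) $F$ is the curve of a sequence of balanced problems if and only if it is admissible and $F(b)-\alpha^2b^2/2$ is nonincreasing.*

*(ii) $F$ is the curve of some sequence of problems if and only if it is admissible and $F(b)-b^2/2$ is nonincreasing.*

*In both cases the number of objects can be taken polynomial in $L$.*

**Sketch of proof.** Under the slope condition, each point of $F$ is touched from below by the curve of a random energy model whose states have many near-duplicates. The free energy of a union of such models is the maximum of their free energies. Appendix B gives the full proof.

Without balance, then, $\alpha$ carries no information about the curve. With balance, the conjectured function $\Psi(\alpha b)$ is the largest possible curve.

The curves in (i) can be written as

$$F(b)=1+\int(b-u)_+\,\kappa(du),\qquad \kappa([0,b])\le\alpha^2b\ \text{ for all }b,\qquad\int u\,\kappa(du)\le1,$$

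where $\kappa$ is a nonnegative measure. For instance, any measure on $[1,2]$ of mass at most $\alpha^2/2$ is allowed. Atoms of $\kappa$ are first-order phase transitions, and gaps in its support are frozen phases. For $\alpha>0$, first-order transitions can thus be dense in an interval, and a problem can freeze and thaw infinitely often.

### 4.3. A consequence for the validation criterion

Let $X',X''$ be two instances with Gibbs distributions $p_\beta(\cdot|X')$ and $p_\beta(\cdot|X'')$. The generalization capacity maximizes over the temperature the quantity

$$I_n(b)=\mathbb E\log\max\Big\{m\sum_cp_\beta(c|X')\,p_\beta(c|X''),\,1\Big\}.$$

**Corollary 7** *Let the pairs $(W_i',W_i'')$ be i.i.d. and jointly Gaussian, with equal marginals and correlation $\rho\in[0,1]$. For every sequence of problems that has a curve,*

$$\sup_{b\ge0}\ \lim_{n\to\infty}I_n(b)/L\ \le\ \sqrt{2+2\rho}-1 .$$

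*One sequence of balanced problems attains equality for all $\rho$.*

**Proof.** Put $\lambda=\sqrt{2+2\rho}\le 2$. The sum $\omega_i'+\omega_i''$ has the law of $\lambda\omega_i'$. Each of the three log partition functions has variance $O(L)$ by the Gaussian Poincaré inequality. Hence

$$I_n(b)/L\to\big(1+F(\lambda b)-2F(b)\big)_+ .$$

Admissibility gives $F(\lambda b)\le\lambda F(b)$ and $F\ge1$, so the limit is at most $\lambda-1$. By Theorem 6(i) with $\alpha=1$, the function $F(b)=\max(1,b)$ is a curve. It gives equality at $b=1$. □

For $\alpha>0$, the conjectured curve gives the value $\rho$. In particular it predicts zero capacity for independent instances, whereas the value can be $\sqrt2-1$.

## 5. Symmetric Problems

### 5.1. A lower bound and irreversible freezing

**Theorem 8** *Let $F$ be the curve of a sequence of symmetric problems with independent weights and $\alpha_n\to\alpha$. Put $\alpha_*=\lim_{b\to\infty}F(b)/(\sqrt2\,b)$.*

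*(i) $\Psi(\alpha_*b)\le F(b)\le\Psi(\alpha b)$ for all $b\ge0$.*

*(ii) If $F$ is affine on $[b_1,b_2]$, where $b_1<b_2$, then $F$ is affine on $[b_1,\infty)$.*

Buhmann et al. (2015) obtain their coefficient in two ways: by fitting the linear part of the curve, and by the variance formula (3). By (i), the limiting slope gives a lower bound and (3) gives an upper bound. Part (i) also follows from the concavity theorem of Chen et al. (2026), and we include a short direct proof.

Part (ii) does not follow from concavity. Define $F(0)=1$ and let $F'(b)$ equal $b$, $1/2$, $b/2$ and $3/4$ on the successive intervals with endpoints $0,\frac12,1,\frac32,\infty$. This function is concave in $b^2$, and it is the curve of balanced problems. By (ii), no symmetric problems with independent weights have it.

The proof of (ii) rests on a lower bound for the thermal variance that needs no symmetry.

**Lemma 9** *Let $x_1,\dots,x_m\in\mathbb R^d$ satisfy $|x_c|^2=L$, let $g$ be standard normal, and put $\Phi(b)=\mathbb E\log\sum_ce^{b\langle g,x_c\rangle}$. Given $g$, draw $\mathbf x$ from the Gibbs distribution. Let $Y_s=s\mathbf x+\sqrt s\,z$, with $z$ an independent standard normal vector, and put $M(s)=\mathbb E|\mathbf x-\mathbb E[\mathbf x|g,Y_s]|^2$. Then for all $s>0$,*

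$$\Phi''(b)\ \ge\ \frac{M(s)^2}{(1+2b^2/s)\,L}.\tag{5}$$

**Sketch of proof of Theorem 8(ii).** In a frozen phase, (5) shows that the weights and a weak extra observation almost determine the sampled solution. No Gaussian observation can then reveal substantially more about the solution than the weights do. By symmetry, the unconditional law of the solution is the same at all temperatures, and this prevents further loss of entropy under cooling. Appendix C gives the full proofs. The use of a weak extra observation is familiar from inference problems (Montanari, 2008).

### 5.2. An example beyond mixtures

A natural repair of the conjecture is to allow mixtures

$$F(b)=1+\int\big(\Psi(ab)-1\big)\,\pi(da)\tag{6}$$

with a nonnegative measure $\pi$. These include the curves of generalized random energy models. Since $\Psi'(b)=\min(b,\sqrt2)$, every mixture has a concave derivative.

**Theorem 10** *For every weight law as in Sec. 2.1, there is a sequence of symmetric problems with independent weights whose curve does not have a concave derivative. In particular, the curve is not of the form (6).*

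**Sketch of proof.** We tune a spherical spin glass so that two overlap scales become critical at almost the same temperature. Under cooling, one scale displaces the other, and the thermal variance rises. We then encode the model by a symmetric set system. Appendix D gives the full proof. Spherical models with two competing scales were studied by Crisanti and Leuzzi (2007).

## 6. Discussion and Future Work

Theorems 5 and 6 show that a matching lower bound for (1) requires assumptions beyond independence, balance and the value of $\alpha$. They also give a complete test for statements about limit curves in these classes: a statement is true exactly when it follows from the listed conditions.

The symmetric case with independent weights remains open. By Theorem 8, concavity in $b^2$ together with the conditions of Theorem 6(i) allows too many curves. By Theorem 10, mixtures give too few. It would be interesting to know whether $F''$ can increase by more than a universal factor under cooling.

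## Appendix A. Proof of Theorem 5 (Weights Independent Within Each Solution)

Necessity follows from Sec. 2.1 and Theorem 4.

**Reduction to finitely many lines.** Let $F\le\Psi$ be admissible. It is the supremum of the constant $1$ and its right tangent lines $S+bE$ at positive rational points. Admissibility gives $E\ge0$ and $S\ge0$. The bound $S+bE\le1+b^2/2$ at $b=E$ gives $S+E^2/2\le1$.

After discarding horizontal lines and slightly perturbing the others, $F$ is a locally uniform limit of functions

$$\max_{0\le j\le J}(S_j+bE_j).\tag{7}$$

Here $(E_0,S_0)=(0,1)$, the $E_j$ are distinct, and $E_j>0$, $S_j>0$, $S_j+E_j^2/2<1$ for $j\ge1$.

The functions $F_n$ are nondecreasing, so their convergence to a continuous curve is locally uniform. By a diagonal argument it suffices to realize (7).

**Cost levels of one option.** Let $P$ be the product law of the $n^2$ weights of an option. Put $T=\sum_i\omega_i/(n\sqrt{\log n})$, so that the option has Boltzmann factor $n^{bT}$.

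Dominated convergence gives $\mathbb Ee^{t\omega_i}=1+t^2/2+o(t^2)$ as $t\downarrow0$. Hence

$$\mathbb E_P\,n^{bT}=n^{b^2/2+o(1)},\qquad b\ge0.\tag{8}$$

Under the law tilted by $n^{E_jT}$, $j\ge1$, Chernoff's bound and (8) give $T\to E_j$ in probability. Also $\mathbb E_PT^2=1/\log n$. Thus, if $\varepsilon_n\to0$ slowly enough, the events $A_j=\{|T-E_j|\le\varepsilon_n\}$ are eventually disjoint and satisfy

$$P(A_0)\to1,\qquad P(A_j)=n^{-E_j^2/2+o(1)} .$$

**The coupling.** Put $w_j=n^{S_j-1}$ for $j\ge1$, $w_0=1-\sum_{j\ge1}w_j$, and $Q=\sum_jw_jP(\cdot|A_j)$. Then

$$\frac{dQ}{dP}\le\sum_j\frac{w_j}{P(A_j)}=:\frac1{\theta_n},\qquad\theta_n\to1 .$$

So $P=\theta_nQ+(1-\theta_n)Q'$ for some probability law $Q'$.

For each block toss an independent coin. With probability $\theta_n$ draw all its options independently from $Q$, and otherwise draw them independently from $Q'$. Each option has law $P$ and the blocks are independent, so the weights within each solution are i.i.d. The joint law is invariant under permutations of the options in each block, and these act transitively on solutions.

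**The free energy.** Let $Z$ be the partition function of one block, so that $F_n=\mathbb E\log Z/\log n$. When $Q$ is used, the number of options in $A_j$ is binomial with mean $(1+o(1))n^{S_j}\to\infty$. Therefore $\log Z/\log n$ converges in probability to (7).

These variables are uniformly integrable. From below, $\log Z/\log n\ge bT$ for any fixed option, and $\mathbb ET^2\to0$. From above, (8) gives

$$\mathbb P(\log Z\ge u\log n)\le n^{1+b^2/2+o(1)-u}.$$

Hence $F_n$ converges to (7). □

## Appendix B. Proof of Theorem 6 (Independent Weights)

### B.1. Reduction to Gaussian weights

The following is a Lindeberg argument (compare Carmona and Hu, 2006), arranged so that the number of objects does not enter.

**Lemma 11** *For independent weights, replacing the $\omega_i$ by standard normal variables changes $F_n(b)$ by $o(1)$.*

**Proof.** Put $\theta=b\sqrt{L/N}\to0$. Let each object independently use $\omega_i$ with probability $u$, and a standard normal $g_i$ otherwise. The derivative in $u$ of the mean log partition function is

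$$\sum_i\mathbb E\big[f_{r_i}(\theta\omega_i)-f_{r_i}(\theta g_i)\big],\qquad f_r(y)=\log(1-r+re^y).$$

Here $r_i$ is the Gibbs probability of containing $i$ when the weight of $i$ is set to zero. It is independent of that weight.

Direct calculation gives $re^{-|y|}\le f_r'(y)\le re^{y_+}$, $0\le f_r''\le f_r'$ and $|f_r'''|\le f_r'$. So the second-order Taylor remainder of $f_r$ at $0$ is at most $ry^2e^{y_+}\min(1,|y|)$ in absolute value. The first two moments of $\omega_i$ and $g_i$ agree. By dominated convergence, the derivative is $o(\theta^2)\sum_i\mathbb Er_i$, uniformly in $u$.

The actual Gibbs probabilities of the objects sum to $N$. The lower bound on $f_r'$ and Jensen's inequality therefore give $\sum_i\mathbb Er_i\le e^\theta N$. The total change is $o(\theta^2N)=o(L)$. □

From now on the weights form a standard normal vector $g$. We put $x_c=\sqrt{L/N}\,\mathbf 1_c$, so that $LF_n$ is the function $\Phi$ of Lemma 9.

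### B.2. Necessity

Let $C(g)$ be the covariance matrix of $x_c$ under the Gibbs distribution. Gaussian integration by parts gives

$$\Phi'(b)=b\,\mathbb E\operatorname{tr}C(g).\tag{9}$$

For every vector $y$ we have $\operatorname{tr}C(g)\le\max_c|x_c-y|^2$. The choice $y=0$ gives $F_n'\le b$.

In a balanced problem $\sum_{i\in c}p_i=\sum_ip_i^2$ for all $c$. The choice $y=\sqrt{L/N}\,(p_i)_i$ then gives $|x_c-y|^2=\alpha_n^2L$, so $F_n'\le\alpha_n^2b$. Both monotonicity statements pass to the limit.

### B.3. Sufficiency in (i)

Write $F(b)=f(\alpha b)$, where $f$ is admissible and $f(b)-b^2/2$ is nonincreasing. If $\alpha=0$, take $f\equiv1$.

**Curves touching $f$ from below.** Let $S+bE$ be the right tangent of $f$ at $b_0>0$. Then $S\ge0$ and $0\le E\le b_0$. Define

$$f_{E,S}(b)=\begin{cases}S+(E^2+b^2)/2,&b\le E,\\ S+bE,&b\ge E.\end{cases}$$

We have $f_{E,S}(b_0)=f(b_0)$, and $f_{E,S}\le f$ on $[E,\infty)$ by convexity. For $b\le E$,

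$$f(b)\ge f(E)-\tfrac12(E^2-b^2)\ge S+E^2-\tfrac12(E^2-b^2)=f_{E,S}(b).$$

At $b=0$ this gives $S+E^2/2\le1$.

Thus $f$ is a supremum of countably many functions $f_{E,S}$. By a diagonal argument it suffices to realize $\max_{0\le j\le J}f_{E_j,S_j}(\alpha b)$, where $(E_0,S_0)=(0,1)$ and the other $E_j$ are positive.

**One component.** Let $n$ run through the primes, and choose $1\le a<n$ with $a/n\to1-\alpha^2$. Take

$$|\mathcal S_n|=n^4+3n^3,\qquad N=an^3+n .$$

For a pair $(E,S)$, form a family of solutions from three disjoint parts:

- $k=\lfloor nE^2/2\rfloor$ plane blocks, each with $t=\lfloor n^2/k\rfloor$ copies of the plane (there are none if $E=0$);
- $\lfloor nS\rfloor$ *small blocks*, each with $n$ one-object options;
- a set of objects used by all solutions of the family, bringing their size to $N$.

For $E>0$ the last set has at most $n^3+n$ objects. So the family fits in $\mathcal S_n$, as it also does for $E=0$. It has at most $n^n$ solutions, and exactly $n^n$ for the pair $(0,1)$.

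**The union.** Identify $\mathcal S_n$ with a cyclic group, and let $\mathcal C_n$ be the union of all translates of the $J+1$ families. Then $L\sim n\log n=o(N)$. All $p_i$ equal $N/|\mathcal S_n|$, so the problem is balanced and $\alpha_n\to\alpha$.

In a plane block, the independent parts of the exponents have variance

$$b^2\frac LN\,ta(n-a)=\Big(\frac{2\alpha^2b^2}{E^2}+o(1)\Big)\log n .$$

By Jensen's inequality in both directions, a small block has mean log partition function $\log n+o(1)$. The common objects contribute zero mean. By (4), the mean log partition function of a family, divided by $L$, tends to

$$S+\frac{E^2}2\,\Psi\Big(\frac{\sqrt2\,\alpha b}E\Big)=f_{E,S}(\alpha b).$$

For the pair $(0,1)$ it tends to $1$.

The full partition function lies between the maximum and the sum of those of the $O(n^4)$ translated families. Each of their logarithms is $b\sqrt L$-Lipschitz in $g$. By Gaussian concentration, their expected maximum exceeds their largest expectation by $O(\sqrt{L\log n})=o(L)$. This proves (i).

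### B.4. Sufficiency in (ii)

Realize $F$ by the construction above with coefficient $1$, taking $a=1$ and $J<n$. It has at most $4n^{n+5}$ solutions.

On new objects, add one more family. It consists of $n+6$ small blocks, a common set of $\lfloor(1-\alpha^2)(N-n-6)\rfloor$ objects, and one block of $n$ disjoint options that bring the size to $N$. Omit the last block if its options would be empty.

The new family has $n^{n+6}$ or $n^{n+7}$ solutions, hence a fraction $1-o(1)$ of the total. We still have $L\sim n\log n$. Two uniform solutions now share $(1-\alpha^2+o(1))N$ objects on average, so $\alpha_n\to\alpha$.

The last block contributes between $0$ and $\log n+b\sqrt{2L\log n}=o(L)$ to the mean log partition function. The new family therefore has curve $1$. By the concentration argument above, the union has curve $\max(F,1)=F$. □

## Appendix C. Proofs of Lemma 9 and Theorem 8 (Irreversible Freezing)

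Write $Z(g)=\sum_ce^{b\langle g,x_c\rangle}$. Given $\mathbf x=x$, the law $\nu_x$ of $g$ has density proportional to

$$\exp\big(b\langle g,x\rangle-\log Z(g)-|g|^2/2\big).\tag{10}$$

Let $a(h)=\sum_cx_ce^{\langle h,x_c\rangle}/\sum_ce^{\langle h,x_c\rangle}$. The Gibbs mean is $a(bg)$, and its Jacobian in $g$ is $bC(g)$.

**Proof of Lemma 9.** All $x_c$ have the same norm, so $\mathbb E[\mathbf x|g,Y_s]=a(bg+Y_s)$. Put

$$v=\mathbf x-a\big(bg+s\mathbf x+\sqrt s\,z\big).$$

Condition on $\mathbf x$, and consider the operator $\partial=\nabla_g-(b/\sqrt s)\nabla_z$. It annihilates every coordinate of $v$. Applied to minus the log density of $(g,z)$, it gives

$$U=g-b\mathbf x+b\,a(bg)-(b/\sqrt s)z,\qquad \partial U=(1+b^2/s)\,\mathrm{Id}+b^2C(g).$$

Integration by parts gives $\mathbb E[\langle U,v\rangle\varphi]=\mathbb E\langle\partial\varphi,v\rangle$ whenever $\varphi$ and its gradient grow at most polynomially. Take $\varphi=\langle g,v\rangle$ and then $\varphi=\langle U,v\rangle$, and average over $\mathbf x$:

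$$\mathbb E\langle U,v\rangle\langle g,v\rangle=M(s),\qquad \mathbb E\langle U,v\rangle^2=\Big(1+\frac{b^2}s\Big)M(s)+b^2\,\mathbb E\,v^{\top}C(g)v.\tag{11}$$

Given $g$, the estimator $Y_s/s$ of $\mathbf x$ has error covariance $\mathrm{Id}/s$. The conditional mean does at least as well in every direction, so $\mathbb E[vv^\top|g]\preceq\mathrm{Id}/s$. Since $\operatorname{tr}C(g)\le L$ and $M(s)\le L$,

$$\mathbb E\langle U,v\rangle^2\le(1+2b^2/s)L .$$

Moreover,

$$\mathbb E\langle g,v\rangle^2=\mathbb E\operatorname{Var}\big(\langle g,\mathbf x\rangle\,\big|\,g,Y_s\big)\le\mathbb E\operatorname{Var}\big(\langle g,\mathbf x\rangle\,\big|\,g\big)=\Phi''(b).$$

The Cauchy-Schwarz inequality, applied to the first identity in (11), proves (5). □

**Proof of Theorem 8.** By Lemma 11 we may use Gaussian weights. By symmetry, $\mathbf x$ is unconditionally uniform at every $b$. Its mutual information with $g$ is therefore

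$$I_b(\mathbf x;g)=L\big(1-S_n(b)\big),\qquad S_n(b):=F_n(b)-bF_n'(b).\tag{12}$$

The function $S_n$ is nonincreasing, because $F_n$ is convex.

We use two standard facts.

- If $\nu$ has density proportional to $e^{-V(g)-|g|^2/2}$ with $V$ convex, then $\mathrm{KL}(\nu'\|\nu)\le\frac12\int|\nabla\log(d\nu'/d\nu)|^2\,d\nu'$ (Bakry and Émery, 1985).
- For a bounded input, $\frac d{ds}I(\mathbf x;Y_s)=\frac12\mathbb E|\mathbf x-\mathbb E[\mathbf x|Y_s]|^2$, and this derivative is nonincreasing in $s$ (Guo et al., 2005).

*Part (i).* Symmetric problems are balanced, so Theorem 6(i) gives $F\le1+\alpha^2b^2/2$. Since $F(b)/b$ is nonincreasing, $F(b)\le\Psi(\alpha b)$ follows.

For the lower bound, apply the first fact with $\nu$ standard normal and $\nu'=\nu_x$. Averaging over $x$ and using (9),

$$I_b(\mathbf x;g)\le\tfrac12b^2\,\mathbb E\operatorname{tr}C(g)=\tfrac12b\,\Phi'(b).$$

By (12) this reads $bF_n'\le2(F_n-1)$. Hence $(F-1)/b^2$ is nonincreasing.

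Admissibility gives $F(b)\ge\sqrt2\,\alpha_*b$. If $\alpha_*>0$, this is the claim for $b\ge b_*:=\sqrt2/\alpha_*$. For $b\le b_*$,

$$F(b)-1\ge(b/b_*)^2\big(F(b_*)-1\big)\ge\alpha_*^2b^2/2 .$$

If $\alpha_*=0$, the claim is $F\ge1$.

*Part (ii).* Let $F(b)=S+bE$ on $[b_1,b_2]$. By convexity, $F_n'\to E$ uniformly on a fixed closed subinterval of $(b_1,b_2)$ of positive length. So this subinterval contains points $\bar b_n$ with

$$F_n''(\bar b_n)\to0,\qquad S_n(\bar b_n)\to S .$$

At $\bar b_n$, Lemma 9 gives $M(s)=o(L)$ for every fixed $s>0$. Apply the second fact conditionally on $g$. Since $M\le L$, dominated convergence gives

$$I_{\bar b_n}(\mathbf x;Y_s\,|\,g)=\frac12\int_0^sM(u)\,du=o(L).$$

The chain rule and (12) now yield

$$I(\mathbf x;Y_s)\le(1-S)L+o(L)\qquad\text{for every fixed }s.\tag{13}$$

The left side does not depend on the temperature, because $\mathbf x$ is uniform.

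Now take any $b>0$. The function $\log Z$ in (10) is convex, so the first fact gives

$$\mathrm{KL}(\nu_x\|\nu_{x'})\le b^2|x-x'|^2/2 .$$

Let $\mathbf x'$ be a conditionally independent copy of $\mathbf x$ given $Y_s$. The second fact and $I(\mathbf x;Y_s)\le L$ give $\mathbb E|\mathbf x-\mathbf x'|^2\le4L/s$. Given $\mathbf x$, the vectors $g$ and $Y_s$ are independent. Convexity of relative entropy therefore gives

$$I_b(\mathbf x;g\,|\,Y_s)\le\mathbb E\,\mathrm{KL}(\nu_{\mathbf x}\|\nu_{\mathbf x'})\le2b^2L/s .$$

Since $I_b(\mathbf x;g)\le I(\mathbf x;Y_s)+I_b(\mathbf x;g|Y_s)$, equations (12) and (13) imply

$$\liminf_nS_n(b)\ge S-2b^2/s .$$

Let $s\to\infty$. As $S_n$ is nonincreasing and tends to $S$ on $(b_1,b_2)$, it tends to $S$ at every $b>b_1$. Thus $F-bF'=S$ almost everywhere on $(b_1,\infty)$, and $(F-S)/b$ is constant there. □

## Appendix D. Proof of Theorem 10 (A Symmetric Problem Beyond Mixtures)

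If $F'$ is concave, all third differences

$$F(b+3d)-3F(b+2d)+3F(b+d)-F(b),\qquad d>0,$$

are nonpositive. We produce a positive one. This property is unaffected by adding a quadratic, and it survives small uniform errors.

In this appendix $\beta$ is the inverse temperature of a spherical model.

### D.1. The spherical model

Let $\xi(q)=Aq^4+Bq^p$, with $A,B>0$ and $p>4$ even. On the sphere $|z|^2=n$ in $\mathbb R^n$, let $H$ be the centered Gaussian polynomial with covariance $n\xi(\langle z,z'\rangle/n)$. Let $\lambda$ be the uniform probability on the sphere. We use the formula of Crisanti and Sommers (1992).

**Theorem 12 (Talagrand, 2006)** *The limit $P(\beta)=\lim_n n^{-1}\mathbb E\log\int e^{\beta H}d\lambda$ exists, and*

$$2P(\beta)=\inf_x\Big\{\beta^2\int_0^1\xi'(q)x(q)\,dq+\int_0^{\hat q}\frac{dq}{\int_q^1x(r)\,dr}+\log(1-\hat q)\Big\}.$$

*The infimum is over distribution functions $x$ on $[0,1]$ with $x(\hat q)=1$ for some $\hat q<1$.*

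Write $1-x(q)=\zeta((q,1))$, and put

$$u(q)=\int(r-q)_+\,\zeta(dr),\qquad h(r)=\int_0^r\frac{r-q}{(1-q)^2}\,dq=-\log(1-r)-r .$$

Then $\int_q^1x=1-q-u(q)$. The identity $\frac1{w-u}-\frac1w=\frac u{w^2}+\frac{u^2}{w^2(w-u)}$ turns the formula into

$$\Gamma(\beta):=\beta^2\xi(1)-2P(\beta)=\sup_\zeta\Big\{\int(\beta^2\xi-h)\,d\zeta-\int_0^1\frac{u(q)^2\,dq}{(1-q)^2(1-q-u(q))}\Big\}.\tag{14}$$

Here $\zeta$ ranges over subprobability measures on $(0,1)$ supported away from $1$.

**Two contact points.** We first find $\xi_0\le h$ of the above form that meets $h$ at exactly two points of $(0,1)$.

The function $q^4/h(q)$ tends to zero at both ends of $(0,1)$. Choose $q_0$ so that its supremum on $[q_0,1)$ is less than its maximum. For $B\in[0,p]$, consider $(q^4+Bq^p)/h(q)$.

As $p\to\infty$, this ratio tends to $q^4/h(q)$ on $(0,q_0]$, uniformly in $q$ and $B$. For $B=p$, its value at $1-1/p$ tends to infinity. Fix a large even $p$. By continuity, there is $B\in(0,p)$ for which the maxima on $(0,q_0]$ and on $[q_0,1)$ agree. Neither is attained at $q_0$. Dividing $q^4+Bq^p$ by this common maximum gives $\xi_0\le h$, with contact points $q_1<q_2$.

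Each contact is a zero of $h-\xi_0$ of multiplicity at least two. The power series of $h-\xi_0$ has at most four sign changes. By Descartes' rule for power series, there are no other contacts in $(0,1)$.

Put $\mathbf h=(h_1,h_2)=(h(q_1),h(q_2))$ and

$$K_{jk}=\int_0^1\frac{(q_j-q)_+(q_k-q)_+}{(1-q)^3}\,dq .$$

The matrix $K$ is positive definite. We also have

$$K_{12}h_2>K_{22}h_1.\tag{15}$$

To see this, use the probability density $(q_2-q)/(h_2(1-q)^2)$ on $(0,q_2)$. The function $(q_2-q)/(1-q)$ is strictly decreasing, with mean $K_{22}/h_2$. The function $(q_1-q)_+/(q_2-q)$ is nonincreasing and nonconstant, with mean $h_1/h_2$. Their product has mean $K_{12}/h_2$. Their covariance is positive, which is (15).

**Scaling near the critical point.** Let $\eta$ be the linear combination of $q^4$ and $q^p$ whose values at $q_1,q_2$ form the vector $\boldsymbol\eta=2K(1,1)^\top$. For small $\varepsilon>0$, the polynomial $\xi_\varepsilon=\xi_0+\varepsilon\eta$ has positive coefficients. Let $\Gamma_\varepsilon$ be the corresponding function (14). We claim that, for each fixed $\tau\in\mathbb R$,

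$$\varepsilon^{-2}\,\Gamma_\varepsilon(1+\varepsilon\tau/2)\longrightarrow\gamma(\tau):=\max_{a\in[0,\infty)^2}\big\{\langle a,\tau\mathbf h+\boldsymbol\eta\rangle-a^\top Ka\big\}.\tag{16}$$

For the lower bound, take $\zeta=\varepsilon(a_1\delta_{q_1}+a_2\delta_{q_2})$ in (14).

For the upper bound, replace the denominator in (14) by $(1-q)^3$. Write

$$\beta^2\xi_\varepsilon-h=-(h-\xi_0)+\varepsilon k_\varepsilon,$$

where $k_\varepsilon\to\tau\xi_0+\eta$ uniformly and $k_\varepsilon(q)=O(q^4)$ uniformly in small $\varepsilon$.

Outside the $\delta$-neighborhoods of $q_1$ and $q_2$, we have $h-\xi_0\ge c_\delta q^4$ with $c_\delta>0$. For small $\varepsilon$, deleting the mass of $\zeta$ there can only increase the upper bound. Let $\varepsilon a_1,\varepsilon a_2$ be the remaining masses. Then $u(q)\ge\varepsilon\sum_ja_j(q_j-\delta-q)_+$.

So the upper limit in (16) is at most the value of a quadratic program of the same form. Its coefficients tend to those in (16) as $\delta\to0$. Since $K$ is positive definite, the values converge as well. This proves (16).

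**A positive third difference.** Near $\tau=0$ the maximizer in (16) is close to $(1,1)$, so $\gamma''=\frac12\mathbf h^\top K^{-1}\mathbf h$.

For large $\tau$, consider the point $a_1=0$, $a_2=(\tau h_2+\eta(q_2))/(2K_{22})$. By (15), the derivative of the objective in $a_1$ is negative there. This point is therefore the maximizer, and $\gamma''=h_2^2/(2K_{22})$.

The second value is smaller, because

$$\mathbf h^\top K^{-1}\mathbf h-\frac{h_2^2}{K_{22}}=\frac{(h_1-K_{12}h_2/K_{22})^2}{K_{11}-K_{12}^2/K_{22}}>0 .$$

Hence the second differences of $\gamma$ decrease somewhere along an arithmetic progression, and $\gamma$ has a negative third difference. By (14) and (16), $P$ has a positive third difference for $\xi=\xi_\varepsilon$ with $\varepsilon$ small.

Gaussian interpolation shows that $P$ is continuous in $A$ and $B$, so we may take both rational. Fix this $\xi$ and the four values of $\beta$ involved.

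### D.2. Passing to a finite orbit

The use of a permutation orbit here is related to the lifting argument of Liu (2025).

Given $\delta>0$, choose $k$ distinct integers with nonzero sum and rescale them to have mean square one. We can do this so that their uniform distribution is within $\delta$ of the standard normal law in quadratic Wasserstein distance. For $n$ divisible by $k$, let $T_n$ be the set of vectors that use each of these values $n/k$ times. It lies on the sphere, and $n^{-1}\log|T_n|\to\log k$. Put

$$P_n(\beta)=\frac1n\,\mathbb E\log\frac1{|T_n|}\sum_{z\in T_n}e^{\beta H(z)} .$$

Couple a uniform point $z$ of the sphere with the point $\tilde z\in T_n$ whose coordinates are ordered in the same way. Then $\tilde z$ is uniform on $T_n$, and $\mathbb E|z-\tilde z|^2\le(\delta^2+o(1))n$.

Let $\lambda'$ be either of the two uniform measures. The Gibbs variational principle gives

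$$\mathbb E\log\int e^{\beta H}d\lambda'=\max\big\{\beta\,\mathbb EH(z)-I(z;H)\big\},$$

where the maximum is over couplings of $H$ with $z\sim\lambda'$. It is attained by Gibbs sampling, whose marginal is $\lambda'$ by invariance.

Transfer an optimal coupling for one measure to the other through the pair $(z,\tilde z)$. The mutual information does not increase. The Lipschitz constant of $H$ on the sphere has second moment $O(n)$, by the standard net bound for Gaussian tensors of fixed order. By Cauchy-Schwarz, the mean energy changes by $O(\delta n)$. Hence

$$\limsup_n|P_n(\beta)-P(\beta)|\le C_\xi\,\beta\delta .$$

Fix $\delta$ so small that the third difference of $P_n$ has a positive lower limit.

### D.3. Encoding by a set system

Choose positive integers $A',B'$ with $A'/B'=A/B$. For each $(i_1,\dots,i_p)\in\{1,\dots,n\}^p$, list the monomial $z_{i_1}\cdots z_{i_4}$ a total of $A'$ times, and $z_{i_1}\cdots z_{i_p}$ a total of $B'$ times. Call the list $(f_j)$, and write $\operatorname{av}$ for the average over $j$. Then

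$$\operatorname{av}f_j(z)f_j(z')=\xi(\langle z,z'\rangle/n)/\xi(1).$$

On $T_n$, the $f_j$ take values in a finite set of rationals that does not depend on $n$. Choose an integer $B_0>\max|f_j|$ and put $y_j=(1+f_j/B_0)/2\in(0,1)$. Let $Q$ be a common denominator of these values.

Let $\Lambda$ be a set of $\lceil e^{\varrho n}\rceil$ labels, with $\varrho$ to be chosen. The objects are the pairs $(j,w)$ with $w\in\{1,\dots,Q\}^\Lambda$. For $(z,\ell)\in T_n\times\Lambda$, define the solution

$$c(z,\ell)=\{(j,w):\ w_\ell\le Q\,y_j(z)\}.$$

These sets are distinct. Indeed, each determines $\ell$ and determines $z$ up to sign, and $-z\notin T_n$.

Permutations of coordinates and of labels act transitively on the solutions, so the problem is symmetric. We have $L/n\to\varrho+\log k$ and $L=o(N)$. The ratio $N/|\mathcal S_n|=\operatorname{av}y_j$ is a constant.

The intersection of $c(z,\ell)$ and $c(z',\ell')$, divided by $|\mathcal S_n|$, has size

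$$\operatorname{av}y_j(z)y_j(z')+\mathbf 1_{\ell=\ell'}\operatorname{av}\big[\min(y_j(z),y_j(z'))-y_j(z)y_j(z')\big].$$

The first term is a nonnegative constant plus a positive multiple of $\xi(\langle z,z'\rangle/n)$. The second is an average of Brownian bridge covariances, and it has a constant diagonal.

For Gaussian weights, the process $\langle g,x_{c(z,\ell)}\rangle$ therefore has the law of a common centered term plus

$$c_n\big(H(z)+\theta\sqrt n\,U_\ell(z)\big).$$

Here the $U_\ell$ are i.i.d. centered Gaussian processes of unit variance, independent of $H$. The constants $c_n$ tend to a positive limit, and $\theta$ depends on neither $n$ nor $\varrho$.

Choose $\varrho>\beta^2\theta^2/2$ for all four values of $\beta$, and put

$$V(z)=\frac1{|\Lambda|}\sum_\ell\exp\big(\beta\theta\sqrt n\,U_\ell(z)-\beta^2\theta^2n/2\big).$$

Then $\mathbb EV(z)=1$, and (4) gives $\mathbb E\log V(z)=o(n)$, with a value that does not depend on $z$. Apply Jensen's inequality in both directions, conditionally on $H$. It shows that multiplying each term $e^{\beta H(z)}$ by $V(z)$ changes the mean log partition function by an amount between $\mathbb E\log V(z)$ and $0$.

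Consequently, at the four points,

$$F_n(\beta/c_n)=1+\frac{P_n(\beta)+\beta^2\theta^2/2}{\varrho+\log k}+o(1).$$

Since $0\le F_n'(b)\le b$, a subsequence of $F_n$ converges locally uniformly. Its limit has a positive third difference. By Lemma 11, the same curve arises for every weight law of Sec. 2.1. □
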